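# ALEXANDROV'S THEOREM IN NONSEPARABLE BANACH LATTICES AND UMD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Banach lattice or a UMD space, of any density. We prove that every continuous convex function on $X$ has a point of second order Gâteaux differentiability if and only if $X$ has type 2 and its quadratic forms satisfy a countable exhaustion principle. For densities below $\operatorname{cov}(\mathcal M)$, exhaustion may be replaced by the condition that all operators from $X$ into Hilbert spaces have separable range. Whether this simpler criterion is valid at density $\aleph_1$ is independent of ZFC.

## 1. Introduction

A convex function of finitely many variables has a second order Taylor expansion at almost every point. This is the theorem of Alexandrov [1]. Borwein and Noll [3] investigated what remains of it in a real Banach space $X$. Following them, we call a continuous convex function $f$ *second order differentiable* at $x$ if there are $x^*\in X^*$ and a bounded quadratic form $q$ such that
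$$f(x+th)=f(x)+tx^*(h)+t^2q(h)+o(t^2)\qquad(t\to0)$$
for every $h\in X$. Such points may form an Aronszajn null set even in $\ell_2$ [12]. We therefore say that *Alexandrov's theorem holds in $X$* if every continuous convex function on $X$ has at least one of them. Two kinds of failure were discovered in [3]: in $\ell_p$ and $L_p$ for $p<2$, and in nonseparable Hilbert spaces.

The first is now understood. Wang [18] has recently proved that Alexandrov's theorem holds in a separable space exactly when the space is *2-smoothable*, that is, has an equivalent norm with modulus of smoothness of power type 2. This settled the problem for $\ell_2$ left open in [3, 13]. The second failure is of a different nature, for it cannot be detected in separable subspaces. It raises the question of which nonseparable spaces satisfy the theorem.

We answer this question for Banach lattices and for UMD spaces. Separability is replaced by the *exhaustion property* (Definition 2.1). It asks that in any bounded ordered family of nonnegative quadratic forms one can climb, in countably many steps, until no direction has room left. Our main result, Theorem 6.2, is the following.

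*Alexandrov's theorem holds in a Banach lattice or a UMD space if and only if the space has type 2 and the exhaustion property. The points of second order differentiability are then dense. The exhaustion property is necessary in every Banach space.*

This decides the matter for all spaces $L_p(\mu)$. For $2<p<\infty$, the theorem holds in every $\ell_p$-sum of copies of $L_p[0,1]$ and fails in $L_p(\{0,1\}^{\omega_1})$.

One might expect the examples of [3] to exhibit the only obstructions, so that it would suffice to assume type 2 and to exclude operators with nonseparable range in Hilbert space. For lattices and UMD spaces we prove this when the density is less than $\operatorname{cov}(\mathcal M)$, the least number of meager sets covering $\mathbb R$. We disprove it for a lattice of density $\mathfrak c$. At density $\aleph_1$ it is thus undecidable.

In countably many directions we obtain differentiability by touching $f$ from above and nearly minimizing a second derivative of the touching function. Minimizing such derivatives is also the basis of [18], and the use of nearly extremal derivatives goes back to Preiss [16]. The new difficulty is that uncountably many directions are never visited by the construction. To control them we give the touching functions a second variable, a covariance, in the manner of Burkholder's functions [5]. Curvature of $f$ in an unvisited direction then shows up as a *first* derivative in this variable, and exhaustion forces that derivative to vanish. Our proofs do not depend on [18].

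In §2 we discuss exhaustion, and in §3 we prove that our conditions are necessary. The touching functions are built in §4 and studied in §5. Section 6 completes the characterization, and §7 deals with the role of the density.

For Banach lattices we refer to [11], for UMD spaces to [9], and for set theory to [10]. We write
$$\delta^2g(x;h)=\tfrac12\big(g(x+h)+g(x-h)\big)-g(x).$$

## 2. Quadratic forms and exhaustion

A *form* is a bounded nonnegative quadratic form $q(h)=q(h,h)$ on $X$. The set $Q$ of forms with $q\le\|\cdot\|^2$ is compact in the topology of pointwise convergence.

**Definition 2.1.** For an increasing map $p\mapsto q_p$ from a nonempty partially ordered set $P$ into $Q$, put
$$r_p(h)=\sup_{p'\ge p}\big(q_{p'}(h)-q_p(h)\big).$$
The space $X$ has the *exhaustion property* if for every such map there are $p_1\le p_2\le\cdots$ with $r_{p_n}(h)\to0$ for all $h\in X$.

*Remarks.* (1) Any positive multiple of $Q$ may be used instead of $Q$, so the property is isomorphic.

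(2) The functions $r_p^{1/2}$ are seminorms, bounded by the norm and decreasing in $p$. By increasing $p$ we can make $r_p$ arbitrarily small on a given finite set. Hence separable spaces have the exhaustion property. This is the argument of the Brezis–Browder ordering principle [4].

(3) Exhaustion implies

(S) *every bounded operator $T$ from $X$ into a Hilbert space has separable range.*

Indeed, let $P$ consist of the finite dimensional subspaces $F$ of the Hilbert space, and let $q_F(h)$ be the squared length of the projection of $Th$ on $F$. Then $r_F(h)=\operatorname{dist}(Th,F)^2$.

In a reflexive space we always fix a bounded Markushevich basis [7, 8]. This is a biorthogonal system $(e_\gamma,e_\gamma^*)_{\gamma\in\Gamma}$ with $\|e_\gamma\|=1$ and $\|e_\gamma^*\|\le M_0$, whose linear spans are dense in $X$ and $X^*$. The coordinates of every vector and of every functional lie in $c_0(\Gamma)$. A form is $\|T\cdot\|^2$ for an operator $T$ into a Hilbert space, and it is a countable sum of squares of functionals when $T$ has separable range. So (S) says precisely that *each form vanishes at all but countably many $e_\gamma$*.

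**Proposition 2.1.** *For $2<s<\infty$, every $\ell_s$-sum of separable spaces $X_i$ has the exhaustion property.*

*Proof.* For $q\in Q$, let $I_n(q)$ be the set of $i$ such that $q>1/n$ at some unit vector of $X_i$. If it contains $N$ elements, averaging over signs gives $N/n\le N^{2/s}$. Its size is therefore bounded in terms of $n$.

Choose $p_n\ge p_{n-1}$ so that $I_n=I_n(q_{p_n})$ is as large as possible. Increase $p_n$ further until $r_{p_n}<1/n$ at the first $n$ terms of a fixed dense sequence in each $X_i$, $i\in I_n$. The sets $I_n$ increase, so $r_{p_n}\to0$ on $X_i$ for $i\in\bigcup I_n$. For every other $i$ we have $r_{p_n}\le1/n$ on the unit ball of $X_i$. Remark (2) finishes the proof. □

**Proposition 2.2.** *A reflexive space of density less than $\operatorname{cov}(\mathcal M)$ which satisfies* (S) *has the exhaustion property.*

*Proof.* Call a nonempty countable set $R\subset P$ *rich* if for all $p\in R$, $\gamma\in\Gamma$ and $m\in\mathbb N$ there is $p'\ge p$ in $R$ with $r_{p'}(e_\gamma)\le1/m$. Suppose $R$ is rich. The increasing sequences in $R$ form a Polish space, in which those with $r_{p_n}(e_\gamma)\le1/m$ for some $n$ form a dense open set. There are fewer than $\operatorname{cov}(\mathcal M)$ of these sets. They have a common point, which is the required sequence.

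Suppose no set is rich. Construct a continuous increasing chain $(R_\alpha)_{\alpha<\omega_1}$ of nonempty countable subsets of $P$ as follows. Let $p_\alpha,\gamma_\alpha,m_\alpha$ witness that $R_\alpha$ is not rich. For each $p\ge p_\alpha$ in $R_\alpha$, put into $R_{\alpha+1}$ some $p'\ge p$ with
$$q_{p'}(e_{\gamma_\alpha})\ge q_p(e_{\gamma_\alpha})+1/m_\alpha.$$
By Fodor's lemma, $(p_\alpha,m_\alpha)$ has a constant value $(p,m)$ on an uncountable set $S$. Given $\alpha_1<\dots<\alpha_n$ in $S$, we can climb from $p$ through $R_{\alpha_1+1},\dots,R_{\alpha_n+1}$, gaining $1/m$ at each $e_{\gamma_{\alpha_i}}$ in turn. Hence no index occurs more than $m$ times among the $\gamma_\alpha$, $\alpha\in S$. By compactness, some $q\in Q$ satisfies $q(e_{\gamma_\alpha})\ge1/m$ for all $\alpha\in S$. This contradicts (S). □

We shall use exhaustion through the next lemma. Its conclusion is familiar from the theory of weakly Stegall spaces (see [14]).

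**Lemma 2.3.** *Let $X$ be reflexive with the exhaustion property. Let $(\mathcal C_p)_{p\in P}$ be a decreasing family of nonempty closed subsets of a fixed multiple of $Q$. Suppose that every open set meeting $\mathcal C_p$ contains $\mathcal C_{p'}$ for some $p'>p$. Then $\bigcap_n\mathcal C_{p_n}$ is a singleton for some $p_1<p_2<\cdots$.*

*Proof.* We may assume $\mathcal C_p\subset Q$. The map $k\mapsto k(h,\cdot)$ is continuous from $Q$ to the weak topology of $X^*$. Nonempty bounded subsets of $X^*$ have nonempty relatively weakly open parts of arbitrarily small diameter. So in choosing $p'$ we may also make the diameter of $\{k(h,\cdot):k\in\mathcal C_{p'}\}$ as small as we like, for finitely many given $h$.

Order by extension the finite sequences $(p_j,h_j,k_j)_{j\le n}$ with $p_1<\dots<p_n$, $h_j\in X$ and $k_j\in\mathcal C_{p_j}$, such that for each $j$ and each $k\in\mathcal C_{p_j}$:

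(a) the Gram matrix $(k(h_a,h_b))_{a,b\le j}$ has operator norm less than 2;

(b) $\|k(h_i,\cdot)-k_j(h_i,\cdot)\|\le2^{-j}$ for $i\le j$.

Assign to such a sequence the form $\sum_{j\le n}k_j(h_j,\cdot)^2$. For $k\in\mathcal C_{p_n}$, (a) gives $\sum_jk(h_j,\cdot)^2\le2k$. By (b), the assigned form lies in $6Q$. Every sequence can be prolonged, with $h_{n+1}=0$. Exhaustion therefore provides an infinite sequence along whose initial segments $r\to0$ pointwise.

Let $k\in\bigcap\mathcal C_{p_n}$ and $y\in X$. Suppose that $y$ has distance $d>0$ from $H=\operatorname{span}\{h_j\}$ in the seminorm $k^{1/2}$. For each $n$ there is a vector $h$, $k$-orthogonal to $h_1,\dots,h_n$, with $k(h)=1$ and $k(h,y)\ge d$. For all $k'$ near $k$, the Gram matrix of $h_1,\dots,h_n,h$ has norm less than 2 and $k'(h,y)>d/2$. So the $n$th segment has a prolongation which gains $d^2/4$ at $y$, a contradiction.

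Thus $k(y)=\sup_{h\in H}(2k(h,y)-k(h))$. By (b), the right side is the same for all $k$ in the intersection, which is nonempty by compactness. □

## 3. Nowhere second order differentiable functions

By [3, Proposition 2.2], a point $x$ of second order differentiability is *Lipschitz smooth*: for some $x^*$ and $K$,
$$f(x+h)\le f(x)+x^*(h)+K\|h\|^2\quad\text{for all small }h.\tag{3.1}$$
The next result is contained in [18, Theorem 1.6]. We include a short proof.

**Proposition 3.1.** *If $X$ is not 2-smoothable, some Lipschitz convex function on $X$ has no Lipschitz smooth point.*

*Proof.* Let $u_0=\|\cdot\|$ and
$$u_{j+1}(x)=\sup_h\Big(\tfrac12\big(u_j(x+h)+u_j(x-h)\big)-\|h\|^2\Big).$$
These functions are convex, even and 1-Lipschitz, and they increase with $j$.

Suppose $u_j(0)$ is bounded. The limit $u$ satisfies $\delta^2u(x;h)\le\|h\|^2$. Let $c=u(0)+1$, and let $|\cdot|$ be the equivalent norm with unit ball $\{u\le c\}$. Convexity gives $|y|\le1+(u(y)-c)^+$. If $|x|=1$ and $x^*\in\partial u(x)$, then $x^*(x)\ge1$, and $|x+k|\le1+2\|k\|^2$ for $k\in\ker x^*$. Writing a small $h$ as $ax+k$, we get $|x\pm h|\le1\pm a+C\|h\|^2$, uniformly in $x$. So $X$ is 2-smoothable.

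Hence $u_j(0)\to\infty$. If $\|x\|<u_n(0)$, there is $j<n$ with $u_j(x)<u_{j+1}(x)=u_n(x)$. Vectors $h$ which nearly attain the supremum defining $u_{j+1}(x)$ stay away from 0. Thus $\delta^2u_n(x;h)\ge\frac12\|h\|^2$ for some $h\ne0$, and necessarily $\|h\|\le2$. Choose $n_k$ with $u_{n_k}(0)>k4^k$, and put
$$f(x)=\sum_{k\ge1}8^{-k}\big(u_{n_k}(4^kx)-u_{n_k}(0)\big).$$
For each $k\ge\|x\|$ there is $h$ with $0<\|h\|\le2\cdot4^{-k}$ and $\delta^2f(x;h)\ge2^{k-1}\|h\|^2$. So (3.1) fails. □

**Theorem 3.2.** *A reflexive space without the exhaustion property carries a continuous convex function which is nowhere second order differentiable.*

*Proof.* Let $(q_p)_{p\in P}$ violate Definition 2.1. Then $\Gamma$ is uncountable. Let $\Sigma$ be the set of nonempty finite sequences of finite rational combinations of the $e_\gamma^*$. Write $\xi_s$ for the last term of $s\in\Sigma$. Since $|\Sigma|=|\Gamma|$, there is an injection $\tau:\Sigma\to\Gamma$ such that $\tau(s)$ lies outside the supports of all terms of $s$. For finite $F\subset\Gamma$, let $\widehat F$ be the union of $F$ and the supports of those $\xi_s$ with $\tau(s)\in F$.

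We define a tree $T\subset\Sigma$, together with elements $p_s\in P$ and finite sets $F_s\subset\Gamma$, such that
$$M_0\sum_{\beta\in F_s}r_{p_s}(e_\beta)^{1/2}\le2^{-n-2}\quad\text{if $s$ has length }n.\tag{3.2}$$
Start from the empty sequence, with $F_\varnothing=\varnothing$ and any $p_\varnothing$. If $s$ of length $n$ has been treated, admit $s'=s^\frown\xi$ to $T$ whenever $\operatorname{supp}\xi\cap F_s=\varnothing$ and there are $p\ge p_s$ and $\zeta\in X^*$ with
$$\zeta^2\le q_p-q_{p_s},\qquad\|\xi-\zeta\|\le2^{-n-1}.$$
Put $F_{s'}=\widehat{F_s}\cup\operatorname{supp}\xi\cup\{\tau(s')\}$, and choose $p_{s'}\ge p$ satisfying (3.2).

As $\xi=0$ is always admitted, every chain in $T$ lies in an infinite branch. Along a branch $\pi$ the sets $\operatorname{supp}\xi_s$ and $\{\tau(s)\}$ are pairwise disjoint. Telescoping gives $\sum_{s\in\pi}\xi_s^2\le4\|\cdot\|^2$.

Let $a_0=1/2$ and $a_{k+1}=a_k^4$. A *weight* is a square summable function $w:T\to\{0,\pm a_0,\pm a_1,\dots\}$ supported in a branch. Define
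$$\ell_w=\sum_s\big(2w_s\xi_s+w_s^2e^*_{\tau(s)}-w_s^2\big),\qquad f=\sup_w\ell_w.$$
Each $\ell_w$ is a continuous affine function, whose linear part we denote by $\ell'_w$. We have
$$\ell_w(x)\le8\|x\|^2+\sum_\gamma\big(e_\gamma^*(x)-\tfrac12\big)^+<\infty.$$
So $f$ is finite, convex and lower semicontinuous, hence continuous. Disjointness has two consequences:

(i) $\ell_w'(e_{\tau(s)})=w_s^2$ whenever $w_s\ne0$;

(ii) the terms with $|w_s|<a_k$ together contribute at most $4a_{k+1}$ in modulus to any coordinate of $\ell'_w$.

Suppose $f$ is second order differentiable at $x$, and let $x^*,K$ be as in (3.1).

*Step 1. The supremum is attained at $x$.* Let $\ell_{w^j}(x)\to f(x)$. By (3.1), $\ell'_{w^j}\to x^*$ in norm. By (i), for fixed $k$ and large $j$, the set $\{s:|w_s^j|\ge a_k\}$ lies in the finite set $\{s:x^*(e_{\tau(s)})\ge a_k^2/2\}$. Passing to a subsequence, $w^j$ converges uniformly to a function $w$ supported in a chain. Fatou's lemma gives
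$$\sum_sw_s^2\le\lim_j\big(\ell'_{w^j}(x)-\ell_{w^j}(x)\big)=x^*(x)-f(x),$$
so $w$ is a weight. For large $j$, the weights $w^j$ and $w$ agree wherever either has modulus at least $a_k$. Hence (ii) yields $\ell_w'=x^*$, and so $\ell_w(x)=f(x)$.

Fix a branch $(s_n)$ containing the support of $w$, and put $A=\bigcup F_{s_n}$. Then $x^*$ is supported in $A$. The continuous seminorm $\lim r_{p_{s_n}}^{1/2}$ is not zero, so there are $\gamma$ and $c>0$ with $r_{p_{s_n}}(e_\gamma)>c^2$ for all $n$. By (3.2), $\gamma\notin A$. In particular, $x^*(e_\gamma)=0$.

*Step 2. A lower estimate.* For each $n$ choose $p\ge p_{s_n}$ such that the form $q=q_p-q_{p_{s_n}}$ has $q(e_\gamma)>c^2$. Put $\zeta_n=q(e_\gamma,\cdot)/q(e_\gamma)^{1/2}$. Then $\zeta_n^2\le q\le r_{p_{s_n}}$ and $\zeta_n(e_\gamma)>c$. By (3.2), deleting the coordinates in $F_{s_n}$ changes $\zeta_n$ by at most $2^{-n-2}$. So $s_n$ has an immediate successor $s_n'\in T$ with $\|\xi_{s_n'}-\zeta_n\|\le2^{-n-1}$. A subsequence of $(\xi_{s_n'})$ converges weakly to some $\xi$ with $\xi(e_\gamma)\ge c$.

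Consider the weight equal to $w$ at $s_1,\dots,s_n$, to $\pm a_k$ at $s_n'$, and to 0 elsewhere. Since $e^*_{\tau(s_n')}\to0$ weakly, letting $n\to\infty$ gives
$$f\ge\ell_w+2a_k|\xi|-a_k^2\qquad\text{for every }k.$$
Evaluation at $x$ shows that $\xi(x)=0$. For $t=a_k/c$ we then obtain
$$f(x+te_\gamma)-f(x)\ge c^2t^2.\tag{3.3}$$

*Step 3. An upper estimate.* Let $t=a_k^3$ with $k$ large. Let $v$ be a weight with $\ell_v(x+te_\gamma)\ge f(x)$. For $\|h\|\le t$, (3.1) gives $\ell_v'(h)\le x^*(h)+4Kt^2$. Hence $\|\ell'_v-x^*\|\le4Kt<a_k^2$.

If $|v_s|\ge a_k$, then (i) shows that $\tau(s)\in A$. The definition of $\widehat F$ then gives $\operatorname{supp}\xi_s\subset A$. Such terms do not contribute to $\ell'_v(e_\gamma)$, so $\ell'_v(e_\gamma)\le4a_{k+1}$ by (ii). Since $\ell_v(x)\le f(x)$, it follows that
$$f(x+te_\gamma)-f(x)\le4a_{k+1}t=4a_kt^2.\tag{3.4}$$
By (3.3) and (3.4), $f$ has no second order expansion at $x$ in the direction $e_\gamma$. □

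## 4. Supersolutions

In this section and the next, $X$ is 2-smoothable, hence reflexive. We renorm it [15] so that
$$\delta^2\|\cdot\|^2(x;h)\le D\|h\|^2\qquad(x,h\in X).\tag{4.1}$$
For $z\in X$, let $[z]\in C(Q)$ be the function $q\mapsto q(z)$. Let $V$ be the cone of finite sums of such functions, with the supremum metric. Note that $\|[z]\|=\|z\|^2$ and $[y+z]+[y-z]=2[y]+2[z]$.

**Definition 4.1.** A function $\phi:X\times V\to\mathbb R$, Lipschitz on bounded sets, is a *supersolution* if the following hold for some constant $C$.

(a) $0\le\phi(y,v)-\phi(y,v+w)\le C\|w\|$ for all $y\in X$ and $v,w\in V$.

(b) $\delta^2\phi(\cdot,v)(y;h)\le C\|h\|^2$ for all $y,h,v$.

(c) For each $(y,v)$, all but countably many $\gamma$ satisfy
$$\tfrac12\sum_\pm\phi\big(y\pm te_\gamma,\,v+t^2[e_\gamma]\big)\le\phi(y,v)\qquad\text{for all }t.\tag{4.2}$$

A *gauge* is a supersolution $\Phi$ with $\Phi(0,0)=0$ and $\Phi(y,0)\ge\|y\|^2$.

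*Remark.* Supersolutions form a convex cone containing the continuous affine functions of $y$. The cone is stable under translation by elements of $X\times V$, and under the rescalings $t^2\phi(y/t,v/t^2)$, $t\ne0$. It is also stable under averaging over a compact set of translations. For (c), use a countable dense set of translations and continuity.

**Proposition 4.1.** *The 2-smoothable space $X$ has a gauge if it is separable, if it is UMD, or if it is a Banach lattice satisfying* (S).

*Proof.* It suffices to find a function $\Phi_0$, Lipschitz in $v$ uniformly in $y$, which satisfies (a), (c), $\Phi_0(0,0)=0$ and $\Phi_0(y,0)\ge c\|y\|^2$ for some $c>0$. A multiple of
$$\inf_{y'}\big(\Phi_0(y',v)+\|y-y'\|^2\big)$$
is then a gauge. Indeed, (b) comes from (4.1), and (c) follows by using (c) for $\Phi_0$ along a minimizing sequence. Minimizing sequences stay bounded when $(y,v)$ does, which gives the Lipschitz condition.

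If $X$ is separable, (c) is vacuous, and we take $\Phi_0=\|y\|^2$.

Let $X$ be UMD. For a Gaussian sum $G=\sum g_iz_i$ we claim that
$$\mathbb E\|G\|^2\le D\Big\|\sum[z_i]\Big\|.\tag{4.3}$$
Let $\psi$ be a mollification of $\|\cdot\|^2$ on a finite dimensional subspace $F$ containing the $z_i$. The heat equation gives $\mathbb E\psi(G)-\psi(0)=\sum q_F(z_i)$, where
$$q_F=\tfrac12\int_0^1\mathbb E\,\psi''(\sqrt t\,G)\,dt.$$
On $F$ we have $0\le q_F\le D\|\cdot\|^2$. Let $F$ increase and the mollification shrink. A cluster point of the $q_F$ lies in $DQ$ and proves (4.3).

The UMD inequality, the comparison of Rademacher with Gaussian sums, and (4.3) now give $\mathbb E\|\sum d_i\|^2\le C\,\mathbb E\|\sum[d_i]\|$ for all finite dyadic martingale difference sequences $d_i=\varepsilon_iz_i(\varepsilon_1,\dots,\varepsilon_{i-1})$. Taking the supremum over these sequences, put
$$\Phi_0(y,v)=\sup\mathbb E\Big(\Big\|y+\sum d_i\Big\|^2-2C\Big\|v+\sum[d_i]\Big\|\Big).$$
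Then $\|y\|^2\le\Phi_0(y,0)\le2\|y\|^2$, and the conditions in $v$ are clear. To obtain (4.2), start with the step $\pm te_\gamma$ and continue with a nearly optimal martingale from each of the two resulting points.

Finally, let $X$ be a lattice with (S). It has type 2, so it has an equivalent lattice norm $\|\cdot\|_0$ which is 2-convex with constant 1. Being reflexive, it is order continuous and is an ideal of measurable functions. Thus
$$E=\{u:|u|^{1/2}\in X\},\qquad\|u\|_E=\big\||u|^{1/2}\big\|_0^2,$$
is an order continuous Banach lattice (see [11, §§1.a, 1.b, 1.d, 1.f]). Each positive $k\in E^*$ defines a form $z\mapsto k(z^2)$ bounded by $C\|k\|\,\|z\|^2$. Hence the map $v=\sum[z_i]\mapsto\bar v=\sum z_i^2$ from $V$ to $E$ is well defined and Lipschitz. Put
$$\Phi_0(y,v)=\|(y^2-\bar v)^+\|_E.$$
Only (c) needs proof. Given $y$, some positive $k\in E^*$ is strictly positive on the band generated by $y^2$ [11, Proposition 1.b.15]. By (S), $k(e_\gamma^2)=0$ for all but countably many $\gamma$. These $e_\gamma$ are disjoint from $y$, so $(y\pm te_\gamma)^2-t^2e_\gamma^2=y^2$. Thus (4.2) holds with equality. □

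We shall keep track of the operators
$$\mathcal D=\{\partial_h^2,\ \partial_{[h]},\ -\partial_{[h]}:\|h\|=1\},$$
where $\partial_h$ acts on $y$ and $\partial_{[h]}$ acts on $v$. An inequality $L\phi\le c$ on an open set is meant in the sense of distributions on every segment of the relevant direction in that set. It is thus a statement of concavity or monotonicity. Such inequalities are local, and they can be added and averaged.

A *bound* is a function $b:\mathcal D\to(-\infty,\infty]$. We say that $\phi$ *obeys* $b$ on $U$ if $L\phi\le b(L)$ on $U$ for all $L\in\mathcal D$. Every supersolution obeys a finite constant bound on $X\times V$.

The next lemma adapts Hopf's barrier from the strong maximum principle. It lowers one second derivative at a cost which is small compared with the gain.

**Lemma 4.2.** *Suppose $X$ has a gauge $\Phi$. Let $\|e\|=1$, $0<\rho<1$ and $\eta>0$. There is a bounded supersolution $\beta\le0$ with $\beta(0,0)=-1$ and the following properties.*

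(1) *$\beta$ is constant for $\|v\|\ge2$. On $\{\|v\|<1\}$ it vanishes outside a bounded set.*

(2) *If $\beta(y,0)<-\frac12$ and $\|y-e\|>\rho$, there is $\lambda\ge1$ such that, near $(y,0)$, we have $\partial_e^2\beta\le-\lambda$ and $\beta$ obeys the constant bound $\eta\lambda$.*

*Proof.* Choose $e^*$ with $\|e^*\|=e^*(e)=1$, and put $\Pi y=y-e^*(y)e$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1]$ and to 0 on $[1+\rho/2,\infty)$. For a large integer $m$ put
$$u(y,v)=1+e^*(y)-12\rho^{-2}\Phi(\Pi y,v),\qquad\beta_0=-\chi(e^*(y))(u^+)^m.$$
We have $\Phi(\Pi y,v)\ge\|\Pi y\|^2-C\|v\|$. So on $\{\|v\|\le3\}$ the function $\beta_0$ has bounded support, is Lipschitz, and is at least some $-C_0$. It satisfies (b) there, because $u$ is uniformly semiconvex on lines. It is nonincreasing in $v$. It satisfies (c) by Jensen's inequality, since $e^*(e_\gamma)=0$ for all but countably many $\gamma$. Define
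$$\beta=\theta(\|v\|)(\beta_0+C_0)-C_0,\qquad\theta(s)=\min\{1,(2-s)^+\}.$$
Since $\theta$ is nonincreasing and $\beta_0+C_0\ge0$ wherever $\theta\ne0$, this is a bounded supersolution. It satisfies (1).

Let $y$ be as in (2). Then $u(y,0)>0$ and $e^*(y)<1+\rho/2$, so $\|\Pi y\|\le\rho/2$. As $\|y-e\|>\rho$, we must have $e^*(y)<1$. Thus $\beta=-u^m$ near $(y,0)$, and $u_0=u(y,0)$ satisfies $u_0<2$ and $u_0^m>\frac12$. Near this point,
$$\partial_e^2\beta=-m(m-1)u^{m-2},\qquad L\beta\le C_1mu^{m-1}\quad(L\in\mathcal D),$$
with $C_1$ independent of $m$. Take $\lambda=\frac12m(m-1)u_0^{m-2}\ge m(m-1)/16$. On a small neighbourhood, $\partial_e^2\beta\le-\lambda$ and $L\beta\le8C_1\lambda/(m-1)$. This gives (2) if $m$ is large. □

## 5. Touching a convex function from above

Let $X$ have a gauge $\Phi$, let $f$ be a Lipschitz convex function on $X$, and fix $K>0$. We use the maximum metric on $X\times V$. The open $\sigma$-neighbourhood of a set $U$ is denoted by $U^\sigma$, and that of the point $(x,0)$ by $N(x,\sigma)$.

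**Definition 5.1.** A *state* is a pair $(\phi,x)$, where $\phi$ is a supersolution with $\phi(y,0)\ge c\|y\|^2-C$ for some $c,C>0$, and $f-\phi(\cdot,0)$ attains its maximum over $X$ at $x$.

Suppose we are given an open set $G\subset X$ and finitely many pairs $(U_i,b_i)$, each consisting of a subset of $X\times V$ and a bound. One of the pairs is to be $(X\times V,K)$. A state has *margin* $\sigma>0$ if $B(x,\sigma)\subset G$ and $\phi$ obeys $b_i-\sigma$ on $U_i^\sigma$ for each $i$. The set of states with a positive margin, if nonempty, is a *region*. A *subregion* is a region obtained by shrinking $G$ and adding pairs.

Maxima will be produced by Stegall's principle [17]: a continuous function bounded above on a nonempty closed bounded convex subset of a reflexive space attains its maximum after subtraction of a suitable functional of arbitrarily small norm. Our functions tend quadratically to $-\infty$, so the same holds for them on the whole space.

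*Remarks.* Let $(\phi,x)$ belong to a region $\mathcal O$.

(1) We have $\delta^2f(x;h)\le\frac K2\|h\|^2$. So $f$ is Fréchet differentiable at $x$, and $\phi(\cdot,0)$ has the same directional derivatives there. Put
$$\Delta_t(x;h)=t^{-2}\big(f(x+th)-f(x)-tf'(x)h\big).$$
If $\partial_e^2\phi\le\alpha$ on $N(x,\kappa)$, then $0\le\Delta_t(x;e)\le\alpha/2$ for $0<|t|<\kappa$.

(2) If $\phi$ obeys $b-\sigma$ on $U^\sigma$, we may add the pair $(U,b)$ and shrink $G$ to a small ball about $x$. We call this *freezing* the estimate. It imposes on all states of a subregion a slightly weaker form of an estimate valid for one state. In particular, there is a subregion whose states have a common margin in $\mathcal O$.

(3) Adding $\varepsilon\Phi(\cdot-x,\cdot)$ and a constant to $\phi$ costs at most $C\varepsilon$ in every bound, with $C$ depending only on $\Phi$. It makes the state *$\varepsilon$-strict*:
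$$f(y)-\phi(y,0)\le-\varepsilon\|y-x\|^2,\quad\text{with equality at }y=x.$$

(4) Given unit vectors $h_1,\dots,h_m$, some state of $\mathcal O$ is *smooth* in these directions. By this we mean that $\phi(y+\sum s_ih_i,\,v+\sum\tau_i[h_i])$ is smooth in $s_i\in\mathbb R$ and $\tau_i\ge0$, with derivatives continuous in $(y,v)$. To see this, average a strict state with a smooth kernel, even in $s$ and supported where $s$ and $\tau>0$ are small. As the support shrinks, the new difference $f-\phi(\cdot,0)$ is $o(1)$ at $x$. By Jensen's inequality it is at most $-\varepsilon\|y-x\|^2+o(1)$ everywhere. Stegall's principle then gives a state of $\mathcal O$.

**Lemma 5.1.** *Let $\mathcal O$ be a region, $\|e\|=1$ and $\rho>0$. There are a subregion $\mathcal O'$ and numbers $\alpha,t_0>0$ such that every $(\phi,x)\in\mathcal O'$ satisfies $\partial_e^2\phi\le\alpha$ near $(x,0)$, and*
$$\alpha/2-2\rho\le\Delta_t(x;e)\le\alpha/2\qquad(0<|t|<t_0).$$

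*Proof.* Let $(U_i,b_i)$ be the pairs defining $\mathcal O$. Choose $\sigma$ such that some state has margin $4\sigma$, and put $\eta=\sigma/K$. Call $(\phi,x,\alpha)$ *admissible* if $(\phi,x)\in\mathcal O$ and, for some $\kappa>0$ and all $i$:

(A1) $\phi$ obeys $b_i-\sigma-\kappa$ on $U_i^\kappa\cap\{\|v\|<\kappa\}$;

(A2) $\phi$ obeys $b_i-2\sigma-\eta\alpha-\kappa$ on $U_i^\kappa\cap N(x,\kappa)$;

(A3) $\partial_e^2\phi\le\alpha-\kappa$ on $N(x,\kappa)$.

A state of margin $4\sigma$ is admissible with $\alpha=K$. By Remark (1), admissible values of $\alpha$ are positive.

Take $\beta$ from Lemma 4.2 for $e$, $\eta$ and the radius $\rho'=\min\{\frac12,(\rho/(2K))^{1/2}\}$. Fix $s>0$ such that $s\beta$ obeys the constant bound $\sigma$ everywhere and $s|\beta|\le\rho/4$. Put $d=\min\{s,\rho/20\}$. Choose an admissible value $\alpha\le K$ so close to the infimum that
$$\text{no admissible triple has its third entry}\ \le\alpha-d.\tag{5.1}$$

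Freeze the estimates of a triple with this $\alpha$. We obtain $\kappa>0$ and a subregion $\mathcal O'$ whose states have margin $2\kappa$ in $\mathcal O$ and satisfy (A1)–(A3) with $2\kappa$ in place of $\kappa$. The upper estimates of the lemma follow.

The lower estimate concerns only $x$. By Remark (3), we may assume that $(\phi,x)$ is $\varepsilon$-strict, has margin $\kappa$, and satisfies (A1)–(A3). Here $\varepsilon$ and the constants $C$ below do not depend on the state. Put $g=f-\phi(\cdot,0)$, and suppose that $\Delta_t(x;e)<\alpha/2-2\rho$. We contradict (5.1) if $|t|$ is below a threshold depending only on the constants already fixed.

*Case 1: $g(x+te)\le-\rho t^2$.* We have $g\le0$ and $\delta^2g(y;h)\ge-\frac K2\|h\|^2$. Taking $h=x+te-y$, we find that
$$g(y)\le-\rho t^2/4\qquad\text{if }\|y-x-te\|\le\rho'|t|.$$
Let $\tilde\beta(y,v)=st^2\beta((y-x)/t,v/t^2)$. The function $g-\tilde\beta(\cdot,0)$ equals $st^2$ at $x$. It is nonpositive on the ball just considered, and it is at most $st^2/2$ wherever $\tilde\beta(\cdot,0)\ge-st^2/2$. Stegall's principle gives a state $(\phi',x')$, with $\phi'=\phi+\tilde\beta+\ell$ and $\ell\in X^*$ small, such that Lemma 4.2(2) applies at $(x'-x)/t$. Let $\lambda$ be the number it provides. Note that $\|x'-x\|\le C|t|$.

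We check that $(\phi',x',\alpha-s\lambda)$ is admissible. The term $\tilde\beta$ costs at most $\sigma$ anywhere. It costs nothing where $\|v\|>2t^2$, so (A1) shows that $(\phi',x')\in\mathcal O$. It also costs nothing where $\|v\|<t^2$ and $\|y-x\|>C|t|$. Hence (A1) and (A2) for $\phi$ give (A1) for $\phi'$, with a smaller $\kappa$. Near $(x',0)$ it costs at most $\eta s\lambda$ and lowers $\partial_e^2$ by at least $s\lambda$. This gives (A2) and (A3). Since $s\lambda\ge d$, we have contradicted (5.1).

*Case 2: $g(x+te)>-\rho t^2$.* Put $r=2|t|$ and
$$\bar\phi(y,v)=\frac1{2r}\int_{-r}^r\phi(y+ae,v)\,da,\qquad J=\phi-\bar\phi+\frac{\alpha r^2}6.$$
The function
$$a\mapsto\alpha a^2/2+f(x)+af'(x)e-\phi(x+ae,0)$$
is convex on $[-r,r]$ and vanishes with its derivative at 0. It exceeds $\rho t^2$ at $t$, hence between $t$ and $2t$. Its mean is $J(x,0)$, so $J(x,0)\ge\rho r^2/16$.

Now $f-\bar\phi(\cdot,0)=g+J(\cdot,0)-\alpha r^2/6$, and by Jensen's inequality this is at most $-\varepsilon\|\cdot-x\|^2$. Since $g\le0=g(x)$, Stegall's principle gives a state $(\bar\phi+\ell,x')$ with $\|x'-x\|\le C|t|$ and $J>\rho r^2/20$ near $(x',0)$. For $(y,v)$ in that neighbourhood, $\psi(a)=\alpha a^2/2-\phi(y+ae,v)$ is convex on $[-r,r]$. Almost everywhere on each line in the direction $e$,
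$$J(y,v)=\frac1{2r}\int_0^r\big(\psi(a)+\psi(-a)-2\psi(0)\big)\,da\le\frac r4\big(\psi'(r)-\psi'(-r)\big)=\frac{r^2}2\big(\alpha-\partial_e^2\bar\phi(y,v)\big).$$
Thus $\partial_e^2\bar\phi\le\alpha-\rho/10$ near $(x',0)$. Averaging preserves all the other estimates on sets smaller by $r$, and lowering $\alpha$ only weakens (A2). So $(\bar\phi+\ell,x',\alpha-\rho/20)$ is admissible, contrary to (5.1). □

It remains to control the directions to which Lemma 5.1 is never applied.

**Definition 5.2.** The *core* $\mathcal C(\mathcal O)$ of a region is the set of $k\in KQ$ with the following property. For every finite set $F$ of unit vectors and every $\varepsilon>0$, some $(\phi,x)\in\mathcal O$ satisfies $|\partial_{[h]}\phi+k(h)|\le\varepsilon$ near $(x,0)$ for all $h\in F$.

**Lemma 5.2.** *Cores are nonempty and closed, and they decrease on passing to subregions. Every open set meeting $\mathcal C(\mathcal O)$ contains the core of a subregion of $\mathcal O$.*

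*Proof.* For each finite $F$ take a state smooth in the directions of $F$. Put $k_F(h)=-\partial_{[h]}\phi(x,0)$ for multiples $h$ of members of $F$. Then $0\le k_F\le K\|\cdot\|^2$. Since $z\mapsto[z]$ satisfies the parallelogram law, so does $k_F$ wherever the four terms are defined. A pointwise cluster point, as $F$ increases, is therefore a form, and it lies in the core. The last assertion follows by freezing the estimates in Definition 5.2. The others are immediate. □

Call $\gamma$ *free* for a state $(\phi,x)$ if (4.2) holds for $\phi$ at $(x,0)$ and for $\Phi$ at $(0,0)$. For each state, all but countably many indices are free.

**Lemma 5.3.** *For every region $\mathcal O$ there are a subregion $\mathcal O'$ and $t_0>0$ such that*
$$\delta^2f(x;te_\gamma)\le t^2\max\{k(e_\gamma):k\in\mathcal C(\mathcal O)\}\qquad(0<t<t_0)$$
*whenever $(\phi,x)\in\mathcal O'$ and $\gamma$ is free for $(\phi,x)$.*

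*Proof.* Let the states of $\mathcal O'$ have margin $2\sigma$ in $\mathcal O$. By Remark (3) we may assume that $(\phi,x)$ has margin $\sigma$ and is $\varepsilon$-strict, with $\varepsilon$ independent of the state. The index $\gamma$ remains free. Put $z=e_\gamma$ and denote the maximum in the statement by $m$. Suppose that $\delta^2f(x;tz)>\lambda t^2$ with $\lambda>m$. On $X\times[0,t^2]$ consider
$$\Psi(y,\tau)=f(y)-\phi(y,\tau[z])-\lambda\tau\le-\varepsilon\|y-x\|^2+K\tau.$$
We have $\Psi(\cdot,0)\le0$. On the other hand, (4.2) gives
$$\tfrac12\sum_\pm\Psi(x\pm tz,t^2)\ge\delta^2f(x;tz)-\lambda t^2>0.$$

Replace $\phi$ by its average over the translations by $\tau'[z]$, $0\le\tau'\le\tau_0$. This changes $\Psi$ by at most $K\tau_0$ and makes $\partial_{[z]}\phi$ continuous. Take $\tau_0$ very small and apply Stegall's principle. For some arbitrarily small $\ell\in X^*$ and $\mu\in\mathbb R$, the function $\Psi-\ell(y)-\mu\tau$ has a maximum at a point $(x',\tau)$. By the estimates above, $\tau>0$ and $\|x'-x\|\le Ct$, with $C$ depending only on $K$ and $\varepsilon$. The left derivative in $\tau$ is nonnegative there, so
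$$-\partial_{[z]}\phi(x',\tau[z])\ge\lambda-|\mu|>m.$$

Put $\phi'(y,v)=\phi(y,v+\tau[z])+\ell(y)$. If $t_0$ is small in terms of $\sigma$ and $C$, then $(\phi',x')\in\mathcal O$. Freeze an estimate $-\partial_{[z]}\phi'\ge m'>m$ near $(x',0)$. The core of the resulting subregion is a nonempty subset of $\mathcal C(\mathcal O)$ on which $k(z)\ge m'$. This is impossible. □

## 6. Alexandrov's theorem

**Theorem 6.1.** *Let $X$ be 2-smoothable, with a gauge and the exhaustion property. Then every continuous convex function on an open convex subset of $X$ is second order differentiable on a dense subset of its domain.*

*Proof.* We may assume $X\ne\{0\}$. Near any point $a$ of its domain, the function agrees with a Lipschitz convex function $f$ on $X$. Let $G$ be a small ball about $a$. For large $N$ and a suitable small $\ell\in X^*$, the function $N\Phi(\cdot-a,\cdot)+\ell$ belongs to a state whose point lies in $G$. So for large $K$, the set $G$ and the pair $(X\times V,K)$ define a region $\mathcal O_1$. We shall find a point of second order differentiability in $\overline G$.

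For every region $\mathcal O$ fix a state $(\phi_{\mathcal O},x_{\mathcal O})\in\mathcal O$ and a form $k_{\mathcal O}\in\mathcal C(\mathcal O)$. By (S) there is a nonempty countable set $A(\mathcal O)\subset\Gamma$ outside which every $\gamma$ is free for this state and satisfies $k_{\mathcal O}(e_\gamma)=0$. For each finite sequence $\mathcal O_1,\dots,\mathcal O_j$ of regions, fix an enumeration $(h_{j,i})_i$ of the normalized nonzero rational combinations of the $e_\gamma$ with $\gamma\in A(\mathcal O_1)\cup\dots\cup A(\mathcal O_j)$.

Let $P$ consist of the finite sequences $(\mathcal O_1,\dots,\mathcal O_n)$, ordered by extension, in which each $\mathcal O_{j+1}$ is a subregion of $\mathcal O_j$ such that:

(a) the points of its states form a set of diameter less than $1/j$;

(b) it satisfies the conclusion of Lemma 5.1 with $\rho=1/j$ for each $h_{l,i}$, $l,i\le j$;

(c) it satisfies the conclusion of Lemma 5.3 relative to $\mathcal O_j$.

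These properties pass to subregions, and they can be achieved inside any subregion of $\mathcal O_j$. Assign to each member of $P$ the core of its last term. By Lemma 5.2, the hypotheses of Lemma 2.3 hold. We obtain an infinite sequence $(\mathcal O_n)$ with $\bigcap\mathcal C(\mathcal O_n)=\{k\}$.

By (a), the points $x_n=x_{\mathcal O_n}$ converge to some $x\in\overline G$. The inequality $\delta^2f(x_n;h)\le\frac K2\|h\|^2$ passes to the limit. So $f$ is Fréchet differentiable at $x$, and $f'(x_n)\to f'(x)$. The functions $\Delta_t=\Delta_t(x;\cdot)$ are convex and lie between 0 and $K\|\cdot\|^2$. They are therefore equi-Lipschitz on bounded sets.

Put $A=\bigcup A(\mathcal O_n)$. Let $Y$ be the rational span of $\{e_\gamma:\gamma\in A\}$, and let $Z$ be the linear span of the remaining $e_\gamma$.

*Directions in $Z$.* By compactness $k_{\mathcal O_n}\to k$, so $k(e_\gamma)=0$ for $\gamma\notin A$. Again by compactness,
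$$m_j=\max\{k'(e_\gamma):k'\in\mathcal C(\mathcal O_j)\}\to0.$$
Such an index $\gamma$ is free for all the chosen states. By (c), there is $t_j>0$ with $\delta^2f(x_n;te_\gamma)\le m_jt^2$ for all $n>j$ and $0<t<t_j$. The same then holds at $x$. Hence $\Delta_t\to0$ on $\mathbb Re_\gamma$ as $t\to0$, and by convexity on all of $Z$.

*Directions in $Y$.* The estimates for $\Delta_t$ in (b) also pass to $x$. So $\Delta(h)=\lim_{t\to0}\Delta_t(h)$ exists for $h\in Y$. Given $h,h'\in Y$ and a large $j$, choose a state of $\mathcal O_{j+1}$ which is smooth in the directions of $h,h',h\pm h'$. Let $H$ be half the Hessian of its function, at its point, on the span of $h,h'$. For each of the corresponding unit vectors $e$, both $H(e)$ and $\Delta(e)$ lie in the interval $[\alpha/2-2/j,\,\alpha/2]$ given by (b). Letting $j\to\infty$, we see that $\Delta$ satisfies the parallelogram law on $Y$.

*All directions.* For $h\in Y$, $z\in Z$ and $0<\theta<1$, convexity gives
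$$\Delta_t(h+z)\le(1-\theta)\Delta_t\Big(\frac h{1-\theta}\Big)+\theta\Delta_t\Big(\frac z\theta\Big),$$
$$\Delta_t\big((1-\theta)h\big)\le(1-\theta)\Delta_t(h+z)+\theta\Delta_t\Big(-\frac{1-\theta}\theta z\Big).$$
Let $t\to0$ and then $\theta\to0$. It follows that $\Delta_t(h+z)\to\Delta(h)$. Since $Y+Z$ is dense, $\Delta_t$ converges on all of $X$ to a continuous nonnegative function satisfying the parallelogram law. This is a form, so $f$ is second order differentiable at $x$. □

**Theorem 6.2.** *For a Banach space $X$ consider the following statements.*

(1) *Every continuous convex function on an open convex subset of $X$ is second order differentiable on a dense subset of its domain.*

(2) *Every continuous convex function on $X$ has a point of second order differentiability.*

(3) *$X$ is 2-smoothable and has the exhaustion property.*

*Then* (1) ⇒ (2) ⇒ (3). *All three are equivalent if $X$ is a Banach lattice, a UMD space, or separable. For lattices and UMD spaces, "2-smoothable" may be replaced by "of type 2".*

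*Proof.* The first implication is trivial. The second follows from Proposition 3.1 and Theorem 3.2, since 2-smoothable spaces are reflexive. In the three classes named, (3) implies (1) by Proposition 4.1 and Theorem 6.1, as exhaustion implies (S). Finally, type 2 is equivalent to 2-smoothability for lattices [11, §1.f] and for UMD spaces [9, Chapter 4; 15]. □

The separable case is Wang's theorem [18, Theorem 1.1].

**Corollary 6.3.** *Alexandrov's theorem holds in an infinite dimensional space $L_p(\mu)$, $1\le p\le\infty$, in exactly the following cases:*

(i) *$p=2$ and the space is separable;*

(ii) *$2<p<\infty$ and $L_p(\mu|_A)$ is separable for every set $A$ of finite measure.*

*Proof.* Type 2 means $2\le p<\infty$. For $p=2$, (S) means separability. Let $p>2$. Restriction to $A$ maps $L_p(\mu)$ onto a dense subspace of $L_2(\mu|_A)$, so (S) forces (ii). Conversely, a maximal family of essentially disjoint sets of finite positive measure represents $L_p(\mu)$ as an $\ell_p$-sum. Under (ii) the summands are separable, and Proposition 2.1 applies. □

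**Example 1.** For $2<p<\infty$ and uncountable $\Gamma$, Alexandrov's theorem holds in $\ell_p(\Gamma;\ell_2)$ and fails in $\ell_2(\Gamma;\ell_p)$. In the first space the expansion cannot in general be made uniform in the direction. Indeed, $\ell_2$ is complemented there, and it carries a convex function with no uniform expansion at any point [3, §3, Example 1].

## 7. The role of the density

Theorem 6.2 and Proposition 2.2 give a criterion in terms of operators alone.

**Corollary 7.1.** *Let $X$ be a Banach lattice or a UMD space of density less than $\operatorname{cov}(\mathcal M)$. Then Alexandrov's theorem holds in $X$ if and only if $X$ has type 2 and every bounded operator from $X$ into a Hilbert space has separable range.*

The restriction on the density cannot be omitted. The norm in the next proof is modelled on Baernstein's [2].

**Theorem 7.2.** *There is a Banach lattice of type 2 and density $\mathfrak c$ which satisfies* (S) *and in which Alexandrov's theorem fails.*

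*Proof.* Regard $\mathfrak c$ as an initial ordinal. It has $\mathfrak c$ subsets $L$ of order type at most $\omega$, and each is bounded. By recursion, choose an injection $L\mapsto\gamma(L)$ into $\mathfrak c$ with $\gamma(L)$ above all members of $L$. Define a graph on $\mathfrak c$ by joining $\gamma(L)$ to every member of $L$. Each vertex has only countably many smaller neighbours, so there is no uncountable clique.

Let $X$ be the completion of $c_{00}(\mathfrak c)$ in the norm
$$\|x\|=\sup\Big(\sum_i\Big(\sum_{\gamma\in C_i}x_\gamma^2\Big)^2\Big)^{1/4},$$
where the supremum is over finite families of disjoint finite cliques $C_i$. The unit vectors $e_\gamma$ form an unconditional basis. The lattice $X$ is 2-convex, and $\|x+y\|^4\ge\|x\|^4+\|y\|^4$ for disjoint $x,y$. Hence it has type 2 [11, §1.f].

Suppose (S) fails. Then some $q\in Q$ and $\varepsilon>0$ satisfy $q(e_\gamma)\ge\varepsilon$ for uncountably many $\gamma$. By the Erdős–Dushnik–Miller theorem [6], an uncountable graph without an uncountable clique has an infinite independent set. On an independent set our norm is that of $\ell_4$. Averaging over signs gives $n\varepsilon\le n^{1/2}$ for all $n$, which is absurd.

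To see that exhaustion fails, order the finite cliques by end extension and put $q_C(x)=\sum_{\gamma\in C}x_\gamma^2$. Then $q_C\in Q$. The union $L$ of an increasing sequence $(C_n)$ has order type at most $\omega$, and $C_n\cup\{\gamma(L)\}$ is a clique which end extends $C_n$. Thus $r_{C_n}(e_{\gamma(L)})\ge1$ for every $n$. Theorem 6.2 completes the proof. □

**Corollary 7.3.** *If ZFC is consistent, it neither proves nor refutes the following statement: Alexandrov's theorem holds in a Banach lattice or UMD space of density $\aleph_1$ if and only if the space has type 2 and satisfies* (S).

*Proof.* Martin's axiom gives $\operatorname{cov}(\mathcal M)=\mathfrak c$. Together with $\mathfrak c>\aleph_1$, it implies the statement by Corollary 7.1. Under the continuum hypothesis, the lattice of Theorem 7.2 refutes it. □

*Remark.* The lattice and UMD hypotheses enter the proof of (3) ⇒ (1) in Theorem 6.2 only through the existence of a gauge. We do not know whether this implication holds in every Banach space.
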